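# On the Generic Solvability of Switched Linear Quadratic Regulation with Stagewise Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the exact solution of the discrete-time linear quadratic regulation problem for switched linear systems (DLQRS). The weights are positive definite, one subsystem is stabilizable, and the state matrices are invertible. We show that the problem becomes tractable once the state weights receive arbitrarily small random perturbations, independent across modes and time steps. For a given initial state, a pruned Riccati recursion finds an optimal solution in expected time linear in the horizon. In any fixed dimension, it almost surely runs in polynomial time for all initial states simultaneously. Under a controllability condition and perturbations with bounded matrix densities, polynomially many matrices determine the optimal mode along all optimal trajectories after an initial transient, with high probability. Constant perturbations of the weights do not suffice: we construct one system for which the problem is NP-hard throughout an open set of constant weights.

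## 1 Introduction

Optimal control of a switched system requires choosing both a continuous input and a sequence of subsystems. For linear subsystems and quadratic costs, a Riccati recursion gives the best input for each sequence. The difficulty is that $M$ subsystems generate $M^N$ sequences over a horizon $N$.

Zhang and Hu [1] showed that the DLQRS value function is a minimum of finitely many quadratic forms, and proposed pruning the redundant ones. Very few forms survived in their experiments on random second-order systems. They left a proof of such *generic solvability* as an open problem. The subject of this paper is the sense in which exact solvability is generic.

Most later guarantees concern approximate solutions. Relaxed dynamic programming and related pruning methods approximate the value function to a prescribed tolerance [2–4]. For smooth functions, max-plus approximations of this kind can require a number of quadratics that is a dimension-dependent power of the inverse tolerance [5]. Granzotto et al. [6] search the switching tree from a given state. Their search is fast in examples, but its proved bound is exponential in the horizon. For a related problem without continuous input, Wu and He [7] prove NP-hardness when the dimension is part of the input, and polynomial bounds for special families of matrices. Infinite-horizon value functions of switched systems can also be nondifferentiable on dense sets [8].

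We adopt the viewpoint of smoothed analysis [9]. The nominal system is arbitrary, subject to the hypotheses of [1, Theorem 2] and invertibility of the state matrices. Its state weights are perturbed independently at each step. The contributions are as follows.

- First, for almost every perturbation, the exact solution is computed in time polynomial in $N$ for *every* initial state, including states chosen with knowledge of the perturbation (Theorem 1). The exponent depends on the state dimension $n$. The infinite-horizon cost is then computed to relative error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.
- Second, for a fixed initial state, the expected number of sequences retained at each step is bounded independently of $N$ and $n$, in terms of norm bounds on the data, $M$ and the noise level (Theorem 2).
- Third, suppose that all mode sequences of length $n$ are controllable and the perturbations have bounded matrix densities. With high probability, $O(N^{(n-1)/2})$ matrices per step give the exact optimal mode along all optimal trajectories from time $n$ on. For second-order systems whose weights have a sufficiently long period, finitely many matrices almost surely suffice on the infinite horizon (Theorem 3).
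- Finally, there is a fixed system without continuous input that is NP-hard for every constant weight in an open set (Theorem 4). Hence, unless NP has randomized polynomial-time algorithms, no general result of the first two kinds holds for constant perturbations of the weights.

The probabilistic argument descends from the isolation lemma [10] and the winner-gap estimates of Beier and Vöcking [11] and Röglin and Teng [12]. Those results treat linear objectives over integer vectors. Here the weight at time $t$ acts through an exponentially small state that depends on the entire solution, and in Theorem 1 the initial state may depend on the noise. To our knowledge, no polynomial bound was previously proved for exact DLQRS in comparable generality. We do not settle polynomial solvability for time-invariant problems in which the dynamics are also generic.

Section 2 states the problem and Section 3 gives the algorithm. Sections 4 and 5 bound its complexity. Section 6 treats the switching law, Section 7 constructs the hard example, and Section 8 concludes.

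## 2 Problem Formulation

Consider the system
$$x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,\qquad x_0=z\in\mathbb R^n\setminus\{0\},\tag{1}$$
with modes $w_t\in\{1,\dots,M\}$, $M\ge2$. A mode sequence is called a *word*. The cost is
$$x_N^TQ_fx_N+\sum_{t=0}^{N-1}\big(x_t^TQ_{w_t,t}\,x_t+u_t^TR_{w_t}u_t\big),\qquad Q_{i,t}=Q_i+\Theta_{i,t},\tag{2}$$
where $0\preceq\Theta_{i,t}\preceq I$. For $N=\infty$ the terminal term is omitted.

**Problem 1.** Given the matrices, $z$ and $N$, find a word and an input that minimize (2) subject to (1).

We assume throughout:

**(A1)** $Q_i\succeq I$, $Q_f\succeq I$, $R_i\succ0$, and $(A_1,B_1)$ is stabilizable.

**(A2)** Every $A_i$ is invertible.

Any positive definite weights satisfy (A1) after scaling. Assumption (A2) holds generically, and for all exactly sampled continuous-time systems.

**Definition 1.** A random symmetric matrix $0\preceq\Theta\preceq I$ is *$\phi$-spread*, where $\phi\ge1$, if $\Pr(\Theta\in E)\le\phi r$ for every $r>0$ and every Borel set $E$ such that all sets $\{s:X+sI\in E\}$ have diameter at most $r$.

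For example, $\theta I$ with $\theta$ uniform on $[0,\sigma]$, $\sigma\le1$, is $(1/\sigma)$-spread. By Fubini's theorem, every bounded density on the symmetric matrices is $\phi$-spread for some $\phi$. In Sections 4 and 5, the $\Theta_{i,t}$ are independent and $\phi$-spread.

Choose $F$ such that $A_1+B_1F$ is stable. A large multiple of the solution of a Lyapunov equation gives $\bar P\succeq Q_f$ with
$$Q_1+I+F^TR_1F+(A_1+B_1F)^T\bar P(A_1+B_1F)\preceq\bar P.\tag{3}$$
Let $\kappa\ge2$ bound the spectral norms of $\bar P$, $Q_i+I$, $A_i$, $A_i^{-1}$ and $B_iR_i^{-1}B_i^T$. Put
$$g=\kappa^2+\kappa,\qquad\lambda=1-\frac1\kappa,\qquad\mu=\frac1{\kappa(1+\kappa g)}.$$
In Sections 3–5, the constants $C,C_0,C_1$ depend only on $\kappa$ and $M$.

## 3 A Pruned Forward Riccati Recursion

The state at time $t$ depends, through the optimal input, on modes chosen after $t$. We therefore describe a partial word by its arrival cost.

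**Definition 2.** A *seed* is a triple $(s,G,m)$ with an integer $s\ge0$, $0\preceq G\preceq gI$ and $m\ne0$. A *trajectory* of length $\ell$ from this seed consists of a word, an input and a vector $\xi$, with initial state $x_0=m+G^{1/2}\xi$. Its *running cost* is
$$|\xi|^2+\sum_{t<\ell}\big(x_t^TQ_{w_t,s+t}\,x_t+u_t^TR_{w_t}u_t\big).$$
Its *lower cost* and *upper cost* are obtained by adding $|x_\ell|^2$ and $x_\ell^T\bar Px_\ell$, respectively. Their minima for a fixed word $w$ are $J^-(w)$ and $J^+(w)$.

Problem 1 has the seed $(0,0,z)$. The next lemma is the classical Kalman recursion, with the bounds we need.

**Lemma 1.** *Each word $w$ determines a number $c_w$ and a seed $(s+|w|,G_w,m_w)$ such that the least running cost of reaching $y$ along $w$ is*
$$c_w+\min\{|\xi|^2:\ y=m_w+G_w^{1/2}\xi\}.\tag{4}$$
*The empty word has $(c,G,m)=(0,G,m)$, and with $Q=Q_{i,s+|w|}$,*
$$\begin{aligned}c_{wi}&=c_w+m_w^T(Q^{-1}+G_w)^{-1}m_w,\\ m_{wi}&=A_i(I+G_wQ)^{-1}m_w,\\ G_{wi}&=A_i(I+G_wQ)^{-1}G_wA_i^T+B_iR_i^{-1}B_i^T.\end{aligned}\tag{5}$$
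*Moreover, $|m_{wi}|\ge\mu|m_w|$.*

*Proof.* Let $H=G_w^{1/2}$ and $x=m_w+H\xi$. Completing the square gives $|\xi|^2+x^TQx=c_{wi}-c_w+|\zeta|^2$, where
$$x=(I+G_wQ)^{-1}m_w+H(I+HQH)^{-1/2}\zeta.$$
The next state is thus $m_{wi}+W(\zeta,R_i^{1/2}u)$ for a matrix $W$ with $WW^T=G_{wi}$. The least norm of a preimage under $W$ depends only on $WW^T$, which proves (4) by induction.

Since $(I+G_wQ)^{-1}G_w=H(I+HQH)^{-1}H\preceq Q^{-1}\preceq I$, we have $G_{wi}\preceq gI$. The last claim follows from $m_w=(I+G_wQ)A_i^{-1}m_{wi}$. ∎

It follows that $J^-(w)$ and $J^+(w)$ equal $c_w+m_w^T(P^{-1}+G_w)^{-1}m_w$ with $P=I$ and $P=\bar P$. Define
$$U_\ell=\min_{|w|=\ell}J^+(w),\qquad S_\ell=\{w:\ |w|=\ell,\ J^-(w)\le U_\ell\}.$$
The set $S_\ell$ is unchanged by scaling $m$. Given the seed, it depends only on the weights at times $s,\dots,s+\ell-1$. Write $S_\ell(v)$ for the corresponding set at the seed determined by a word $v$.

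**Lemma 2.** *The sequence $U_\ell$ is nonincreasing. If $vw\in S_{|v|+|w|}$, then $v\in S_{|v|}$ and $w\in S_{|w|}(v)$. For the seed $(0,0,z)$, the set $S_N$ contains every optimal word of Problem 1.*

*Proof.* By (3), appending mode 1 does not increase $J^+$. Since $Q_{i,t}\succeq I$, appending any mode does not decrease $J^-$. This proves the monotonicity and the claim about $v$.

By (4), $J^\pm(vw)-c_v$ are the costs of $w$ from the seed of $v$. Restricting the minimum defining $U_{|v|+|w|}$ to extensions of $v$ can only increase it, which gives the claim about $w$. The last statement follows from $I\preceq Q_f\preceq\bar P$. ∎

**Algorithm 1**

1. Start from the empty word and the seed $(0,0,z)$.
2. For $t=1,\dots,N$, extend each retained word by each mode, using (5). Discard every extension whose $J^-$ exceeds the smallest $J^+$ among the extensions.
3. Return a retained word minimizing $c_w+m_w^T(Q_f^{-1}+G_w)^{-1}m_w$.

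Every minimizer of $J^+$ lies in $S_t$. By Lemma 2 and induction, the algorithm therefore retains exactly $S_t$, and it always returns an optimal word. One backward Riccati pass gives the optimal input. With $\bar P$ and $B_iR_i^{-1}B_i^T$ precomputed, the search takes $O(Mn^3\sum_{t<N}|S_t|)$ arithmetic operations. The algorithm is a standard branch-and-bound scheme, and similar lower bounds are used in [6]. The new part is its analysis.

**Lemma 3.** *Let $|m|=1$ and $w\in S_\ell$. The trajectory attaining $J^-(w)$ has upper cost at most $J^-(w)+\kappa^2\lambda^\ell$, and satisfies $|x_t|\ge\mu^{t+1}$ for $0\le t\le\ell$.*

*Proof.* Let $f_t$ be the part of its lower cost incurred from time $t$ on. Replace this part of the trajectory by mode 1 with $u=Fx$. By (3), the resulting upper cost is at most $J^-(w)-f_t+\kappa|x_t|^2$. It is also at least $U_\ell\ge J^-(w)$. Hence
$$f_t\le\kappa|x_t|^2,\qquad f_{t+1}\le f_t-|x_t|^2\le\lambda f_t.\tag{6}$$
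Since $f_0\le U_0\le\kappa$, we get $|x_\ell|^2\le\kappa\lambda^\ell$. This proves the first claim.

Let $v$ be the prefix of length $t$, and write $x_t=m_v+G_v^{1/2}\xi$ with $|\xi|$ least. For $\tau=1/(1+2\kappa g)$,
$$c_v+|\xi|^2\le J^-(w)\le U_t\le J^+(v)\le c_v+(1-\tau)^2|\xi|^2+\kappa|x_t-\tau G_v^{1/2}\xi|^2.$$
The last term is at most $2\kappa|x_t|^2+2\kappa g\tau^2|\xi|^2$, so $\tau|\xi|^2\le2\kappa|x_t|^2$. Consequently
$$\mu^t\le|m_v|\le|x_t|+\sqrt g\,|\xi|\le(2+2\kappa g)|x_t|\le|x_t|/\mu.\qquad∎$$

## 4 The Number of Competing Words

A single near tie is too likely to be excluded at every seed. We show that many simultaneous near ties are much less likely.

Fix a seed, integers $1\le h\le\ell$, and numbers $\varepsilon,d>0$. Call a word of length $h$ *$(\varepsilon,d)$-competitive* if it begins some trajectory of length $\ell$ with upper cost at most $U_\ell+\varepsilon$ and with $|x_t|^2\ge d$ for all $t<h$.

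**Lemma 4.** *For every integer $K\ge1$, the probability that at least $2^K$ words are $(\varepsilon,d)$-competitive is at most $(2Mh\phi\varepsilon/d)^K$.*

*Proof.* Say that a word *uses* the pair $(i,t)$ if $w_t=i$, and *avoids* it otherwise. Start with a set of $2^K$ competitive words. Choose a position at which they are not all equal, and delete the words that use the least frequent of the letters occurring there. At least half of the words remain.

Repeating this $K$ times gives distinct pairs $\pi_j=(i_j,t_j)$. For each $j\le K$, some competitive word avoids $\pi_1,\dots,\pi_{j-1}$ and uses $\pi_j$. Some competitive word avoids all $K$ pairs.

Now fix one of the at most $(Mh)^K$ possible lists of pairs. For $j\le K$, let $\Phi_j$ be the infimum of the upper cost over trajectories that avoid $\pi_1,\dots,\pi_{j-1}$, use $\pi_j$, and have $|x_{t_j}|^2\ge d$. Let $\Phi_{K+1}$ be the infimum over trajectories that avoid all the pairs. These sets of trajectories do not depend on the perturbations. If the list arises as above, all the infima lie in $[U_\ell,U_\ell+\varepsilon]$, so
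$$|\Phi_j-\Phi_{K+1}|\le\varepsilon,\qquad j=1,\dots,K.\tag{7}$$

Write $\Theta^j=\Theta_{i_j,s+t_j}$. The number $\Phi_{K+1}$ depends on none of the $\Theta^j$, and $\Phi_j$ does not depend on $\Theta^1,\dots,\Theta^{j-1}$. Adding $rI$ to $\Theta^j$, with $r>0$, increases $\Phi_j$ by at least $rd$. Conditionally on all other matrices, the $j$th event in (7) thus has probability at most $2\phi\varepsilon/d$.

Integrate over $\Theta^1,\Theta^2,\dots,\Theta^K$ in this order. At each step only one of the remaining events involves the integration variable. Hence (7) has probability at most $(2\phi\varepsilon/d)^K$. Summing over the lists proves the lemma. ∎

Put
$$\alpha=\frac{\log(1/\lambda)}{4\log(1/\mu)}\in(0,1/4),\qquad h(\ell)=\lceil\alpha\ell\rceil,\qquad q=\lambda^{1/4}.$$
Let $X_\ell(s,G,m)$ be the number of distinct prefixes of length $h(\ell)$ among the words in $S_\ell$.

**Lemma 5.** *There are constants $C_0,C_1$ such that, with $p_\ell=C_0\phi q^\ell$, the following hold for all $s\ge0$ and $\ell,K\ge1$:*
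$$\Pr\big(X_\ell(s,G,m)\ge2^K\big)\le p_\ell^K\quad\text{for each fixed }(G,m),\tag{8}$$
$$\Pr\Big(\sup_{G,m}X_\ell(s,G,m)\ge2^K\Big)\le e^{C_1n^2\ell}\,p_\ell^K.\tag{9}$$

*Proof.* Normalize $|m|=1$, and put $\varepsilon=\kappa^2\lambda^\ell$ and $d=\mu^2\lambda^{\ell/2}$. Since $\mu^{2h(\ell)}\ge d$, Lemma 3 shows that every prefix counted by $X_\ell$ is $(\varepsilon,d)$-competitive. Choose $C_0$ so that
$$24Mh(\ell)\phi\varepsilon/d\le p_\ell\quad\text{for all }\ell.$$
By Lemma 4, $p_\ell^K$ bounds the probability of $2^K$ words that are even $(3\varepsilon,d/4)$-competitive. This proves (8).

For (9), take an $\eta$-net in the set of pairs $(G^{1/2},m)$, using the larger of the spectral and Euclidean distances. There is one with at most $(1+2\sqrt g/\eta)^{2n^2}$ points.

A trajectory with upper cost at most $\kappa+\kappa^2$ has $|\xi|,|x_t|\le2\kappa$. Move its seed by at most $\eta$, keeping its word, its input and $\xi$ fixed. Then $x_t$ moves by at most $\kappa^t(1+2\kappa)\eta$. For $\eta=e^{-C\ell}$ with $C$ large, every state moves by at most $\sqrt d/2$, and the upper cost changes by at most $\varepsilon$.

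Applied to minimizing trajectories in both directions, this shows that $U_\ell$ changes by at most $\varepsilon$. An $(\varepsilon,d)$-competitive word is therefore $(3\varepsilon,d/4)$-competitive at the nearest net point. A union bound over the net gives (9). ∎

## 5 Complexity of the Algorithm

In this section $S_T$ refers to the seed $(0,0,z)$.

**Theorem 1.** *Assume (A1) and (A2), and let the $\Theta_{i,t}$ be independent and $\phi$-spread. For $0<\delta<1$, with probability at least $1-\delta$,*
$$|S_T|\le(2\phi/\delta)^C(2T)^{Cn^2}\qquad\text{for all }T\ge1\text{ and all }z\ne0.$$
*In particular, for almost every perturbation, Algorithm 1 solves Problem 1 in a number of operations polynomial in $N$, uniformly in $z$.*

*Proof.* Choose $K\le Cn^2$ with $q^{K/2}\le e^{-C_1n^2-1}$. Choose $1\le\ell_0\le C\log(2\phi)$ with $C_0\phi q^{\ell_0/2}\le1$. For $\ell\ge\ell_0$, the right side of (9) is at most $e^{-\ell}$.

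Put $\ell_*(s)=\ell_0+\log(4(s+1)^2/\delta)$. Then
$$\sum_{s\ge0}\ \sum_{\ell\ge\ell_*(s)}e^{-\ell}\le\sum_{s\ge0}\frac{\delta}{2(s+1)^2}<\delta.$$
So with probability at least $1-\delta$, we have $X_\ell(s,G,m)<2^K$ for every seed and every $\ell\ge\ell_*(s)$.

On this event, reveal the words of $S_T$ in rounds. Suppose that a prefix $v$ of length $s$ has been revealed and that $\ell=T-s\ge\ell_*(T)$. By Lemma 2, the rest of the word lies in $S_\ell(v)$. There are thus fewer than $2^K$ possibilities for its next $h(\ell)$ letters.

Each round multiplies the remaining length by at most $1-\alpha$. After at most $1+\alpha^{-1}\log T$ rounds, fewer than $\ell_*(T)$ letters remain. Hence
$$|S_T|\le2^{K(1+\alpha^{-1}\log T)}M^{\ell_*(T)},$$
which is the stated bound. Letting $\delta\to0$ gives the almost sure statement. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, almost surely, the infinite-horizon optimal cost $V(z)$ is computed to relative error $\varepsilon$ in a number of operations polynomial in $\log(1/\varepsilon)$, uniformly in $z$.*

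*Proof.* By (A1) and (3), $\min_{w\in S_T}J^-(w)\le V(z)\le U_T$. By Lemma 3, the two bounds differ by at most $\kappa^2\lambda^T|z|^2\le\kappa^2\lambda^TV(z)$. Take $T=O(\log(1/\varepsilon))$. ∎

If the initial state is independent of the perturbation, the expected number of retained words does not grow with the horizon at all.

**Theorem 2.** *Under the assumptions of Theorem 1, every fixed $z\ne0$ satisfies*
$$\sup_{T\ge0}\mathbb E|S_T|\le(2\phi)^C,$$
*where $C$ depends only on $\kappa$ and $M$. Thus Algorithm 1 takes $O((2\phi)^Cn^3N)$ operations in expectation.*

*Proof.* Choose $\eta\in(0,1)$ with $M^\eta\le q^{-1/2}$ and an integer $K$ with $q^{\eta K/2}\le M^{-3}$. Put $J=\lceil\alpha^{-1}\log(1/\eta)\rceil$ and $b=2^{KJ}M^{\eta\ell}$. For $\ell=\lceil C\log(2\phi)\rceil$ with $C$ large,
$$C_0\phi q^{\eta\ell/2}\le1,\qquad JM^{-\ell}\le\frac14,\qquad Mb\sum_{k>\ell}p_k\le\frac14.\tag{10}$$

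We first bound the tail of $Y=|S_\ell|$ at an arbitrary fixed seed. Use the rounds from the proof of Theorem 1, stopping when at most $\eta\ell$ letters remain. There are at most $J$ rounds, and each has at most $M^\ell$ possible starting prefixes.

The seed of a prefix depends only on earlier weights, so (8) applies conditionally on those weights. By (10), a given prefix has $2^K$ or more continuations in its round with probability at most $q^{\eta\ell K/2}\le M^{-3\ell}$. If this never happens, then $Y\le b$. Since $Y\le M^\ell$ always,
$$\mathbb E\big[Y\mathbf 1_{\{Y>b\}}\big]\le M^\ell\cdot JM^\ell\cdot M^{-3\ell}\le\frac14.\tag{11}$$

Now let $a_T=\mathbb E|S_T|$ and $T>\ell$. Let $D$ be the set of prefixes of length $T-\ell$ of the words in $S_T$, and put $Y_v=|S_\ell(v)|$. By Lemma 2,
$$|S_T|\le b|D|+\sum_{v\in S_{T-\ell}}Y_v\mathbf 1_{\{Y_v>b\}}.$$
Condition on the weights before time $T-\ell$. By (11), the sum has expectation at most $a_{T-\ell}/4$.

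The set $D$ is the set of leaves of its prefix tree. Hence $|D|$ is at most $1$ plus $M$ times the number of nodes with two or more children. Such a node $v$, of length $t<T-\ell$, belongs to $S_t$, and its seed has $X_{T-t}\ge2$. Both $S_t$ and this seed depend only on the weights before time $t$. So (8) with $K=1$ gives
$$\mathbb E|D|\le1+M\sum_{t<T-\ell}a_t\,p_{T-t}.$$
Together with (10), these estimates yield
$$a_T\le b+\tfrac12\max_{t<T}a_t.$$
Since $a_T\le M^\ell$ for $T\le\ell$, induction gives $a_T\le\max(2b,M^\ell)\le(2\phi)^C$. ∎

*Remark 1.* For a given horizon $N$, the proofs use Definition 1 only with $r\ge2^{-N}$. The bounds for $T\le N$ therefore also hold, with $\phi=2/\sigma$, when $\Theta_{i,t}=\theta_{i,t}I$ and $\theta_{i,t}$ is uniform on $[0,\sigma]\cap2^{-N}\mathbb Z$. For rational data, the quantities in (5) are obtained from linear systems of polynomial size. The bit complexity is then polynomial as well.

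## 6 Small Sets of Matrices for the Optimal Switching Law

An equivalent subset in the sense of [1] must reproduce the value function at every state. To select the optimal mode, it is enough to be accurate at the states that optimal trajectories visit. In this section we also assume:

**(A3)** Along every word of length $n$, any state can be steered to any other.

This assumption is generic for systems with at least one input. For each word it requires a nonzero minor of the controllability matrix, and such a minor exists when all subsystems equal one controllable pair. Constants in this section may depend on the nominal system.

Let $N\le\infty$. For a word on the time interval $[t,N)$, the optimal cost is a quadratic form in $x_t$. Let $\mathcal H_t^i$ be the closure of the set of matrices of these forms over all words beginning with $i$, and define
$$V_t^i(x)=\min_{P\in\mathcal H_t^i}x^TPx,\qquad V_t=\min_iV_t^i.$$
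These matrices are uniformly bounded: one can steer to zero in $n$ steps, or use zero input if fewer steps remain.

**Definition 3.** A list of pairs $(i,P)$ with $P\in\mathcal H_t^i$ is *decisive at time $t$* if the following holds on every optimal trajectory from every $z\ne0$: each pair in the list that minimizes $x_t^TPx_t$ has $i=w_t$.

A decisive list determines the mode. It need not give the exact cost or the exact continuous input. Put
$$a=\max_i\big\|A_i^T(\bar P^{-1}+B_iR_i^{-1}B_i^T)^{-1}A_i\big\|.$$

**Theorem 3.** *Assume (A1)–(A3), and let $0<\delta<1$.*

*(a) Let $N<\infty$, and let the $\Theta_{i,t}$ be independent with densities at most $\psi$ on the symmetric matrices. With probability at least $1-\delta$, every time $n\le t<N$ has a decisive list of size at most $C(\psi N/\delta)^{(n-1)/2}$.*

*(b) Let $n=2$ and $N=\infty$, and let the integer $L\ge1$ satisfy $\chi:=a\lambda^{L-1}<1$. Let $\Theta_{i,t}=\theta_{i,t}I$ have period $L$ in $t$, where the $\theta_{i,t}\in[0,1]$, $0\le t<L$, are independent with densities at most $\phi$. With probability at least $1-\delta$, there are $L$ lists, each of size at most $CL\phi^2/((1-\chi)\delta)$, that are decisive at all times $t\ge2$ when used cyclically.*

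If $a<1$, part (b) applies with $L=1$, that is, to time-invariant weights.

The proof quantifies the known principle that a value function is differentiable along optimal trajectories [13]. The counting resembles the argument of Ewald, Larman and Rogers for convex bodies [14].

*Proof.* In (5), the range of $G_{wi}$ is $A_i\operatorname{range}G_w+\operatorname{range}B_i$. By (A3) and compactness of the sets of seed matrices and weights, $G_v\succeq C^{-1}I$ whenever $|v|\ge n$.

Consider an optimal trajectory at a time $t\ge n$, with prefix $v$, state $y$ and current mode $i$. Its arrival cost is
$$\mathcal A(x)=c_v+(x-m_v)^TG_v^{-1}(x-m_v),$$
and $y$ minimizes $\mathcal A+V_t$. For every $P\in\bigcup_j\mathcal H_t^j$, the function
$$e_P(x)=\mathcal A(x)+x^TPx-\mathcal A(y)-V_t(y)$$
is therefore a nonnegative quadratic polynomial with uniformly bounded Hessian. Hence $\sqrt{e_P}$ is $D$-Lipschitz for a uniform constant $D$.

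Some $P^*\in\mathcal H_t^i$ has $e_{P^*}(y)=0$. Then $y=(I+G_vP^*)^{-1}m_v\ne0$, and we may scale $z$ so that $|y|=1$.

Let $\mathcal X$ be an $\omega$-net of the unit sphere with at most $C\omega^{-(n-1)}$ points, where $\omega\le1$. Form a list by taking, for each $x\in\mathcal X$, a pair $(i_x,P_x)$ attaining $V_t(x)$. Choose $x\in\mathcal X$ within $\omega$ of $y$. Then
$$e_{P_x}(x)\le e_{P^*}(x)\le D^2\omega^2,\qquad e_{P_x}(y)\le4D^2\omega^2.$$
So any pair $(j,P)$ that is minimal in the list at $y$ has $e_P(y)\le4D^2\omega^2$. On the ball of radius $\omega$ about $x$, both $e_P$ and $e_{P^*}$ are then at most $16D^2\omega^2$. It follows that
$$|V_t^i(x')-V_t^j(x')|\le16D^2\omega^2\qquad\text{whenever }|x'-x|\le\omega.\tag{12}$$
The list is thus decisive unless (12) holds for some $x\in\mathcal X$ and some $i\ne j$.

(a) Fix $t,x,i,j$ and condition on all perturbations except $\Theta_{i,t}$. This matrix enters $V_t^i-V_t^j$ only through the term $x'^T\Theta_{i,t}x'$. If two of its values satisfy (12), their difference $\Delta$ obeys $|x'^T\Delta x'|\le32D^2\omega^2$ on the ball. Evaluating at $x$ and at $x\pm\omega e$, for unit vectors $e$, gives
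$$|x^T\Delta x|\le C\omega^2,\qquad|\Delta x|\le C\omega.$$
In an orthonormal basis beginning with $x$, the first column of $\Theta_{i,t}$ is thus confined to a box of volume $C\omega^{n+1}$. Its other entries are bounded. So (12) has probability at most $C\psi\omega^{n+1}$. The union over $t,x,i,j$ has probability at most $C\psi N\omega^2$. Take $\omega^2=\delta/(C\psi N)$.

(b) Temporarily use a finite horizon and terminal weight $I$. Consider a trajectory from a unit vector at time $t$ that is optimal subject to its first mode. By (3), its cost from time $t+1$ on is at most $a$, and (6) holds from that time on. Therefore
$$\sum_{k\ge1}|x_{t+kL}|^2\le\chi.$$

Increase $\theta_{i,t}$ by $r$ and decrease $\theta_{j,t}$ by $r$, periodically and within $[0,1]$. Comparing costs along the trajectory attaining the new $V_t^i(x)$ shows that $V_t^i(x)$ increases by at least $(1-\chi)r$. Comparing costs along the trajectory attaining the old $V_t^j(x)$ shows that $V_t^j(x)$ decreases by at least $(1-\chi)r$. These inequalities pass to $N=\infty$, since (3) and (6) bound the truncation error by $C\lambda^{N-t}$.

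By Fubini's theorem, (12) has probability at most $C\phi^2\omega^2/(1-\chi)$. The sets $\mathcal H_t^i$ have period $L$, so the total failure probability is at most $CL\phi^2\omega/(1-\chi)$. Choose $\omega$ to make this equal to $\delta$. ∎

## 7 An Example That Is Hard for All Nearby Constant Weights

The following theorem shows why the perturbations in Theorems 1 and 2 are taken to vary with time. Notation introduced in this section is local to it.

**Theorem 4.** *There are fixed rational invertible matrices $A_i$, one of them stable, with $B_i=0$, and a nonempty open set $\mathcal O$ of positive definite constant weights $((Q_i),Q_f)$, with the following property. For every element of $\mathcal O$, finding an optimal word is NP-hard, given a rational $z$ and $N$ in unary. The reduction does not depend on the element of $\mathcal O$.*

The state will consist of a *clock* and a *register*. The clock offers several cycles whose costs agree for all constant weights. The register, initially very small, checks whether the chosen cycles describe an accepting computation. Its encoding of words by digits follows a standard device [15].

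*Proof.* **The computation.** Consider a nondeterministic finite control operating on a queue of fixed length $m$, with states and symbols in $\{0,\dots,b\}$. A transition $(\sigma,d,\sigma',d')$ is valid if the state is $\sigma$ and the front symbol is $d$. It removes $d$, appends $d'$ and enters state $\sigma'$.

By rotating the queue, such a machine simulates a Turing machine on a padded tape with polynomial overhead. Fix one that guesses and checks an assignment for a Boolean formula. It runs forever after success and has no valid transition after failure. Thus, for some polynomially bounded $k\ge1$, any valid run of length $k$ exhibits a satisfying assignment. Let $r\ge2$ be the number of transitions.

For an integer $\beta\ge4b+4$, encode the state $\sigma$ and the queue $d_1\cdots d_m$ by
$$\eta=\Big(1,\ \beta^{-m},\ \sum_{i=1}^m d_i\beta^{-i},\ \sigma/\beta\Big).$$
Associate with transition $j=(\sigma,d,\sigma',d')$ the invertible map
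$$D_j\eta=\big(\eta_1,\ \eta_2,\ \beta\eta_3-d\eta_1+d'\eta_2,\ \beta\eta_4-\sigma\eta_1+\sigma'\eta_1/\beta\big).$$
Valid transitions update the encoding correctly, so that $\eta_3,\eta_4\in[0,1/4]$ and $|\eta|\le2$. The first invalid transition makes $|\eta_3|$ or $|\eta_4|$ at least $1/2$. Every later transition multiplies that modulus by at least $\beta/2$. Hence $2k$ transitions whose first $k$ do not form a valid run end with
$$|\eta|\ge\tfrac12(\beta/2)^k.\tag{13}$$

**The clock.** Let $E=\mathbb R^{r+1}$ have the standard basis $e,f_1,\dots,f_r$, with indices modulo $r$, and put $E_j=\operatorname{span}(e,f_j)$. Choose positive angles $a_1,\dots,a_r$ with sum $\pi/2$ and rational sines and cosines. For instance, take the first $r-1$ equal to one small Pythagorean angle.

Let $O_j$ rotate the plane $E_j$ through $a_j$, from $e$ towards $f_j$, and then apply the shift $f_i\mapsto f_{i+1}$. Put $\gamma=1/(10r)$. The clock space is $E\oplus E$, with the following modes.

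| Mode | Image of $(v,v')$ | Permitted subspace |
|---|---|---|
| $j=1,\dots,r$ | $(v',O_jv)$ | $E_j\oplus0$ |
| ret | $(v',v)$ | $0\oplus E$ |
| dec | $-\gamma(v',v)$ | $0\oplus\mathbb Re$ |
| stop | $(v,v')/2$ | $0$ |

*Cycle $j$* is the following word of length $4r$:
$$j,\ \mathrm{ret},\ j+1,\ \mathrm{ret},\ \dots,\ \mathrm{ret},\ j+2r-1,\ \mathrm{dec}.$$
Starting from $(e,0)$, it applies each mode within its permitted subspace. The angle from $e$ increases from $0$ to $\pi$, so the cycle ends at $(\gamma e,0)$.

Each mode $i\le r$ is applied twice, at angles differing by $\pi/2$. These two states form an orthonormal basis of $E_i\oplus0$. Their total cost is the trace of $Q_i$ on that plane, whatever $j$ is.

Their images form an orthonormal basis of $0\oplus O_iE_i$. Mode ret is applied at all $2r$ images except $(0,-e)$, where dec is applied. The same trace argument therefore covers these two modes. Thus **all $r$ cycles have the same clock cost, for any constant weights**.

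Call a concatenation of cycles *regular*. At angles strictly between $0$ and $\pi$, only one mode is permitted. So the only permitted first departure from regularity is to use ret in place of dec.

**The register.** Represent the cycles by $r$ paths that share only their initial node and the node preceding dec. The dec edge returns to the initial node. Each mode acts as a partial injection on the nodes, because the last rotation letters of the cycles are distinct. Extend these injections to permutations.

The register has one copy of $\mathbb R^4$ for each node. Every mode other than stop permutes the copies accordingly, with mode $j$ first applying $D_j$ to the initial copy. Multiply these register matrices by an integer $\Lambda$ so large that each expands all norms by at least $2/\gamma$. Mode stop acts as $I/2$.

Let $A_i$ be the direct sum of the clock and register matrices. Then cycle $j$ acts on the initial copy of the register as $\Lambda^{4r}D_j$.

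**The weights and the instance.** Let $\Pi_i$ be the orthogonal projection onto the complement, within the clock space, of the permitted subspace of mode $i$. Let $\mathcal O$ be defined by
$$\|Q_i-(I+H\Pi_i)\|<\nu,\qquad\|Q_f-I\|<\nu.$$
Put $\Gamma=6r$, $\nu=\gamma^2/(40\Gamma)$ and $\beta\ge\max(4b+4,\ 400\Gamma/\gamma^2)$. Regular words visit finitely many clock directions. We can therefore fix $H$ so large that a mode that is not permitted at such a clock state $c$ costs at least $(10r+1)|c|^2$. None of these constants depends on the formula.

Take $N=8rk$, which allows $2k$ cycles. Start the clock at $(e,0)$. Start the register at $\Lambda^{-N}\gamma^{4k}\eta/100$ in the initial copy, where $\eta$ encodes the initial configuration. This instance has polynomial size.

Write $c_t$ and $y_t$ for the clock and register states. Let $J_0$ be the common cost of all regular words when the register is zero. In that case, the cost of a regular word from time $t$ on is at most $10r|c_t|^2$.

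**Departures are costly.** Suppose that a word has a first time $\tau\le N$ at which either $|y_\tau|\ge\Gamma|c_\tau|$ or its letter departs from regularity. Before $\tau$, the product $|c_t||y_t|$ at least doubles at each step. The register therefore lowers the cost incurred before $\tau$ by at most
$$2\nu\sum_{t<\tau}|c_t||y_t|\le4\nu\Gamma\gamma^{-2}|c_\tau|^2=0.1\,|c_\tau|^2.$$

If $|y_\tau|\ge\Gamma|c_\tau|$, or if the letter at $\tau$ is not permitted, the cost at time $\tau$ alone is at least $(10r+1)|c_\tau|^2$.

Otherwise ret replaces dec. The costs at times $\tau$ and $\tau+1$ then total at least $2(1-\nu)|c_\tau|^2$. A regular continuation with zero register costs at most $(1+\nu+10r\gamma^2)|c_\tau|^2$.

In every case, the cost from $\tau$ on exceeds that of a regular continuation with zero register by at least $0.6|c_\tau|^2$. Since $|c_\tau|\ge\gamma^{2k}$, the total cost is at least
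$$J_0+\tfrac12\gamma^{4k}.\tag{14}$$

**Completion of the reduction.** Suppose that the formula is satisfiable, and take the regular word that follows a valid run. Then $\sum_t|y_t|\le2|y_N|\le\gamma^{4k}/25$. Its cost is at most $J_0+2\sum_t|y_t|$, which is less than (14).

Every optimal word is therefore regular and has $|y_N|<\Gamma\gamma^{2k}$. If its first $k$ cycles did not form a valid run, (13) would give
$$|y_N|\ge\gamma^{4k}(\beta/2)^k/200\ge\Gamma\gamma^{2k},$$
a contradiction. Thus the formula is satisfiable if and only if an arbitrary optimal word begins with $k$ cycles forming a valid run. This can be checked in polynomial time. ∎

*Remark 2.* After scaling the weights, this system satisfies (A1) and (A2). It remains NP-hard under every sufficiently small constant change of its weights. By Theorem 1, arbitrarily small independent changes at each time step almost surely make it solvable in polynomially many operations for all initial states.

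## 8 Conclusion

With positive definite weights, one stabilizable subsystem and invertible state matrices, the DLQRS problem is exactly solvable in polynomial time for almost every stagewise perturbation of the weights, uniformly over initial states. For a fixed initial state the expected time is linear in the horizon. Under the controllability and density assumptions of Theorem 3, small sets of Riccati matrices also determine the exact switching law along optimal trajectories.

Generic constant weights alone do not ensure tractability. Our example uses specially chosen dynamics, so polynomial solvability remains open for time-invariant problems whose dynamics and weights are both generic. Theorem 4 shows that, unless NP has randomized polynomial-time algorithms, a proof in that setting must use the genericity of the dynamics.
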